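\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\calS}{{\mathcal S}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title[$G$-games with non-resonant clocks]{A Folk Theorem for $G$-games with non-resonant clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a repeated $G$-game each coalition walks on its own finite connected graph of strategies. We study these games when all moves are observed and each coalition revises its strategy periodically, with its own frequency. We prove that the undiscounted Folk Theorem, with minmax levels that do not depend on the initial strategies, holds for all graphs and all payoffs if and only if no frequency is a nonnegative rational combination of the others. For given graphs, the exceptional frequencies lie in finitely many hyperplanes; with two coalitions, at most finitely many ratios are exceptional. Outside these hyperplanes, every interior point of the set of feasible and individually rational payoffs is also a subgame-perfect payoff for small discount rates. Outside finitely many hyperplanes, the discounted result extends to finite product stochastic games whose components are communicating and aperiodic and whose payoffs depend on the state.
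\medskip
\newline
\emph{Keywords:} Repeated games; Graphs; Folk Theorem; Asynchronous moves; Product stochastic games.
\newline
\emph{AMS MSC 2020:} 91A20, 91A43, 91A15, 05C57.
\end{abstract}

\maketitle

\section{Introduction}

We consider repeated games in which strategies can only be changed gradually. Each coalition of players occupies a node of a graph, and at a revision it may stay there or cross one edge. These are the repeated $G$-games of Cerqueti and De Santis \cite{CD}.

The Folk Theorem of \cite{CD} asks only that the graphs of the coalitions be connected. It concerns minimal information, where no coalition sees the moves of the others, and it sustains the payoffs of the one-shot mixed equilibria. Maximal information, where the whole past is public, is defined in \cite{CD} but is not treated there for an infinite horizon. Yet this is the case in which one expects the full conclusion of \cite{AS,Rub,FM}: every feasible and individually rational payoff is an equilibrium payoff. We ask when connectedness is enough for that conclusion.

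It is not always enough. Put two coalitions on two copies of a long cycle, and let them move at the same dates. Each can copy the last move of the other, and so keep their relative position almost constant forever. An initial advantage is then permanent, and the minmax levels depend on the starting point.

Copying works because the coalitions move equally often, and there is no reason why two firms or two committees should do so. We therefore give coalition $h$ its own clock, with $c_h$ revisions per unit of time. We call \emph{resonance} a relation
\begin{equation}\label{res}
k_ic_i=\sum_{j\neq i}k_jc_j,\qquad k_1,\dots,k_r\in\Z_{\geq0},\quad k_i\geq1 .
\end{equation}
Our main result is that the undiscounted Folk Theorem holds, for all connected graphs and all payoffs, exactly when there is no resonance. Moreover, for given graphs only finitely many resonances can matter. Hence the result also covers games in ordinary discrete time, when the revision periods are pairwise coprime integers that are large in terms of the size of the game.

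Several lines of research are close to ours.

Folk Theorems for stochastic games are proved in \cite{Dutta,FY,HSTV}. They assume irreducibility, or that certain long-run quantities do not depend on the initial state. A $G$-game is not irreducible, since a coalition may stand still, and independence of the initial state is the very point to be proved. Repeated games with asynchronous moves are studied in \cite{LM,Yoon}. There a revising player may select any action, which corresponds to complete graphs.

Stochastic games in which each player controls one coordinate of the state are studied, with a common clock, in \cite{FSV1,FSV2,Garrec}. Garrec \cite{Garrec} shows that the joint state can change irreversibly even if each player can travel through his whole component. With compact action sets, the asymptotic value may then fail to exist. For zero-sum games, independence of the initial state is related in \cite{AGH,Hochart} to the absence of disjoint sets in which the two opponents can confine the play. We share with these papers the idea of reducing the question to a dynamics of sets.

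The closest result known to us is due to Cardaliaguet \cite{Card}, who proves ergodicity of Hamilton--Jacobi equations on the two-dimensional torus under a non-resonance condition. It covers two players who move continuously on two circles with an irrational ratio of speeds (see \cite[Example 3.4]{Hochart}). Here the moves are discrete, the graphs and the number of coalitions are arbitrary, and the method is different. We cut two loops out of the calendar, repeat each of them many times, and compare the results through the inequality $\max\min\leq\min\max$.

The paper is organized as follows. Section 2 defines the games.

Section 3 contains the main new argument. Theorem \ref{th:forget} says that, away from finitely many resonances, whether a coalition can force a given set of profiles at a distant date does not depend on the starting point.

Section 4 has four subsections. The first constructs the minmax levels (Theorem \ref{th:minmax}). The second deduces the Folk Theorem without and with discounting (Theorems \ref{th:folk} and \ref{th:disc}), by adapting classical constructions. The third shows that every resonance destroys the Folk Theorem on suitable cycles, which gives the characterization (Theorem \ref{th:iff}). The fourth deals with random transitions (Theorem \ref{th:stoch}).

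Section 5 lists some open questions.

\section{Definition of a $G$-game with clocks}\label{sec:def}

Fix a coalition structure $\calC=\{C_1,\dots,C_r\}$ with $r\geq2$. Each coalition acts as a single decision maker, and we write $h$ for $C_h$. The strategies of $h$, also called its \emph{positions}, are the nodes of a finite connected graph $G_h=(\calS_h,E_h)$. For $x\in\calS_h$, the set $\calN_h(x)$ consists of $x$ and its neighbours. We put
$$
\calS=\prod_{h=1}^r\calS_h,\qquad N=|\calS| .
$$
The profile obtained from $s\in\calS$ by replacing $s_h$ with $x$ is $(x,s_{-h})$. The payoffs are given by an arbitrary map $\Pi=(\Pi_1,\dots,\Pi_r):\calS\to\R^r$. We set $b=\max_s|\Pi(s)|$, where $|\cdot|$ is the Euclidean norm.

\begin{definition}
The \emph{clock} of coalition $h$ consists of a frequency $c_h>0$ and a phase $\varphi_h\in\R$. The \emph{dates} of $h$ are the times $t>0$ with $c_ht+\varphi_h\in\Z$, and $R(t)$ is the set of coalitions for which $t$ is a date.

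In the \emph{repeated $G$-game with clocks} the initial profile $s(0)$ is given, and the profile $s(t)$ is right-continuous and constant between dates. At a date $t$ each $h\in R(t)$ selects $s_h(t)\in\calN_h(s_h(t-))$, while the other coalitions stay where they are. The selections are simultaneous, are made with knowledge of the whole past, and may be randomized independently.
\end{definition}

The choice $c_h=1$, $\varphi_h=0$ for all $h$ gives the repeated $G$-game of \cite{CD}, with maximal information and initial strategies assigned by a referee.

A \emph{plan} of a coalition is a behaviour strategy in the repeated game. Let
$$
\Pi^{(T)}=\frac1T\int_0^T\Pi(s(t))\,dt .
$$

\begin{definition}
A profile of plans is an \emph{equilibrium with payoff $w\in\R^r$} if $\Pi^{(T)}$ converges almost surely to a vector with expectation $w$, and
$$
\E\Big(\limsup_{T\to\infty}\Pi_h^{(T)}\Big)\leq w_h
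$$
for every $h$ and every unilateral deviation of $h$. It is \emph{subgame-perfect} if it induces an equilibrium after every finite history.
\end{definition}

Such a profile is also an equilibrium for the $\liminf$ criterion used in \cite{CD}. We also consider the game with discount rate $\rho>0$. Its payoff is $\E\int_0^\infty\rho e^{-\rho t}\Pi(s(t))\,dt$, and Nash and subgame-perfect equilibria have their usual meaning.

\begin{definition}
A relation \eqref{res} is a \emph{resonance for coalition $i$}. Its \emph{height} is $\max_hk_h$ and its \emph{support} is $\{h:k_h>0\}$. The clocks are \emph{non-resonant} if there is no resonance for any coalition.
\end{definition}

\begin{rem}
For $r\leq3$, non-resonance means that the frequencies are linearly independent over the rationals. For $r\geq4$ it is a weaker condition. For instance, the frequencies $(1,\sqrt2,\sqrt3,\sqrt2+\sqrt3-1)$ are non-resonant, because all their integer relations are multiples of $c_1+c_4=c_2+c_3$.
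\end{rem}

A node $x$ of $G_h$ is a \emph{corner} if $\calN_h(x)\subset\calN_h(x')$ for some $x'\neq x$. A graph is \emph{cop-win} if it can be reduced to one node by deleting corners one at a time. By \cite{NW}, these are the graphs on which one cop catches a robber. They include trees and complete graphs. We call a resonance \emph{active} if no coalition in its support has a cop-win graph.

\section{Loss of the initial position}\label{sec:forget}

In this section there are no payoffs. We fix a coalition $i$ and call the others its \emph{opponents}.

In view of Subsection \ref{sub:stoch}, we allow here directed graphs, with $\calN_h(x)$ the set of successors of $x$. We assume that each $G_h$ is \emph{primitive}: for some $m\geq1$, every node leads to every node in exactly $m$ steps. By Wielandt's bound \cite{Wie}, this then holds for every $m\geq N^2$. The graphs of Section \ref{sec:def} are primitive, and the words corner and cop-win are reserved for them.

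For $A\subset\calS$ and $j\neq i$, define
\begin{align*}
PA&=\{s:(x,s_{-i})\in A\text{ for some }x\in\calN_i(s_i)\},\\
M_jA&=\{s:(y,s_{-j})\in A\text{ for every }y\in\calN_j(s_j)\}.
\end{align*}
These operators are increasing, and they fix $\emptyset$ and $\calS$. We write $W\leq W'$ if $WA\subset W'A$ for every $A$. The $M_j$ commute with one another. Moreover
\begin{equation}\label{swap}
PM_j\leq M_jP,
\end{equation}
because a move of $i$ that works against every move of $j$ also works when $j$ moves first.

We will use two more facts. If $A$ does not depend on the coordinate $s_h$, then the operator of $h$ fixes $A$, and the image of $A$ under any of the operators does not depend on $s_h$. If $m\geq N^2$, then
\begin{equation}\label{sat}
\begin{aligned}
P^mA&=\{s:(x,s_{-i})\in A\text{ for some }x\in\calS_i\},\\
M_j^mA&=\{s:(y,s_{-j})\in A\text{ for every }y\in\calS_j\}.
\end{aligned}
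\end{equation}

For a vector $m$ of nonnegative integers, put $M^m=\prod_jM_j^{m_j}$. Inequalities, integer parts $\lfloor\cdot\rfloor$ and fractional parts $\{\cdot\}$ of vectors are taken in each coordinate. Let $\alpha=(c_j/c_i)_{j\neq i}$. Given $\theta\in\R^{r-1}$ and $A_0\subset\calS$, define
\begin{equation}\label{rec}
A_n=P\,M^{\lfloor\theta+n\alpha\rfloor-\lfloor\theta+(n-1)\alpha\rfloor}A_{n-1},\qquad n\geq1 .
\end{equation}
This is a backward induction. Let $\tau$ be a date of $i$, and put $\tau_n=\tau-n/c_i$ and $\theta_j=-c_j\tau-\varphi_j$. As long as $\tau_n>0$, opponent $j$ has $\lfloor\theta_j+n\alpha_j\rfloor-\lfloor\theta_j\rfloor$ dates in $[\tau_n,\tau)$. Thus $A_n$ is the set of profiles $s(\tau_n-)$ from which $i$ can force $s(\tau-)\in A_0$ with certainty.

\begin{definition}
The game is \emph{forgetful for $i$} if there is $L$ such that $A_L\in\{\emptyset,\calS\}$ for every $\theta$ and every $A_0$.
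\end{definition}

We need four lemmas. The first compares two calendars. For a nondecreasing sequence of integer vectors $a=(a_0,\dots,a_n)$ with $a_0=0$, let
$$
W_n[a]=PM^{a_n-a_{n-1}}\cdots PM^{a_2-a_1}PM^{a_1-a_0}.
$$

\begin{lemma}\label{lem:comp}
If $a$ and $a'$ are two such sequences and $a_k\geq a'_k$ for every $k$, then
$$
W_n[a]\leq M^{a_n-a'_n}\,W_n[a'] .
$$
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. The induction hypothesis gives
$$
W_n[a]\leq PM^{a_n-a'_{n-1}}W_{n-1}[a']=PM^{a_n-a'_n}M^{a'_n-a'_{n-1}}W_{n-1}[a'] .
$$
By \eqref{swap}, $PM^{a_n-a'_n}\leq M^{a_n-a'_n}P$, and the claim follows.
\end{proof}

The second lemma explains the signs in \eqref{res}.

\begin{lemma}\label{lem:arith}
For $d\geq1$ and $\varepsilon\in(0,1)$ there is an integer $H_0(d,\varepsilon)\geq1$ with the following property. If $\alpha\in\R^d$ and $k\cdot\alpha\notin\Z$ for every nonzero $k\in\{0,\dots,H_0\}^d$, then $\{\ell\alpha\}\in(0,\varepsilon)^d$ for some integer $\ell\geq1$.
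\end{lemma}
\begin{proof}
Suppose not. For each $n$, take a vector $\alpha^n$ that satisfies the hypothesis with $H_0=n$ but not the conclusion. The closure of $\{\ell\alpha^n:\ell\geq1\}$ in $\R^d/\Z^d$ is a subgroup which misses the open cube $O=(0,\varepsilon)^d$. Let $\mu_n$ be its Haar probability. The Fourier transform of $\mu_n$ is the indicator of $\Lambda_n=\{k\in\Z^d:k\cdot\alpha^n\in\Z\}$.

Along a subsequence, these indicators converge pointwise to the indicator of a subgroup $\Lambda\subset\Z^d$. Therefore $\mu_n$ converges weakly to the Haar probability $\mu$ of the annihilator $\Lambda^\perp\subset\R^d/\Z^d$. Since $O$ is open, $\mu(O)=0$.

By construction, $\Lambda$ contains no nonzero nonnegative vector. Neither does its real span. Otherwise the span would meet the unit simplex in a nonempty rational polytope, and a positive multiple of a vertex would belong to $\Lambda$. Separating the span from the simplex, we find a vector $\xi$, orthogonal to $\Lambda$, whose coordinates are all positive. For small $t>0$ we have $t\xi\in\Lambda^\perp\cap O$. Hence $\mu(O)>0$, a contradiction.
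\end{proof}

The third lemma finds a rise of the phases followed by a fall, at three times of the same colour.

\begin{lemma}\label{lem:col}
Let $d,Q\geq1$ be integers and $K=(d+1)(Q+1)$. Suppose that $\alpha\in\R^d$ and that $\eta=\{\ell\alpha\}\in(0,1/K)^d$ for some integer $\ell\geq1$. Then there is $L$ such that, for every $\theta\in\R^d$ and every colouring of $\{1,\dots,L\}$ with $Q$ colours, there are $n_1<n_2<n_3$ of the same colour with
$$
\{\theta+n_1\alpha\}<\{\theta+n_2\alpha\}\quad\text{and}\quad\{\theta+n_3\alpha\}<\{\theta+n_2\alpha\}
$$
strictly in every coordinate.
\end{lemma}
\begin{proof}
Put $B=Q^{K+1}$. By simultaneous approximation, there is an integer $m>K\ell$ such that the distance from $m\alpha_j$ to $\Z$ is less than $\eta_j/B$ for every $j$. Consider the array
$$
n(a,u)=1+am+u\ell,\qquad 0\leq a\leq B,\quad 0\leq u\leq K,
$$
and let $L=n(B,K)$. Two rows $a<a'$ have the same sequence of colours. Put $\psi(u)=\theta+n(a,0)\alpha+u\eta$. Modulo $\Z^d$,
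$$
\theta+n(a,u)\alpha\equiv\psi(u),\qquad\theta+n(a',u)\alpha\equiv\psi(u)+e,
$$
where $e$ does not depend on $u$ and $|e_j|<\eta_j$ for every $j$.

Each interval $(\psi_j(0),\psi_j(K)]$ contains at most one integer. Hence, for one of the $d+1$ values $u_0=0,Q+1,\dots,d(Q+1)$, none of the $d$ intervals
$$
I_j=(\psi_j(u_0),\psi_j(u_0+Q+1)]
$$
contains an integer. The fractional part is strictly increasing on each $I_j$.

Choose $u<u'$ in $\{u_0+1,\dots,u_0+Q+1\}$ such that $n(a,u)$ and $n(a,u')$ have the same colour. The numbers $\psi_j(u)$, $\psi_j(u)+e_j$ and $\psi_j(u')$ lie in $I_j$, and the last is strictly the largest. So $n_1=n(a,u)$, $n_2=n(a,u')$ and $n_3=n(a',u)$ have the required properties.
\end{proof}

The last lemma is a version of the corner deletion argument of \cite{NW}.

\begin{lemma}\label{lem:corner}
Let $x$ be a corner of $G_h$. If the game with $G_h-x$ in place of $G_h$ is forgetful for $i$, so is the original game.
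\end{lemma}
\begin{proof}
Let $\calN_h(x)\subset\calN_h(x')$ with $x'\neq x$, and suppose first that $h\neq i$. Call $A$ \emph{regular} if $(x',s_{-h})\in A$ implies $(x,s_{-h})\in A$. Every set $M_hA$ is regular. The other operators preserve regularity, because they are increasing and act separately on each slice on which $s_h$ is constant.

Let $\calS'=\{s:s_h\neq x\}$. On regular sets, intersection with $\calS'$ turns each operator into the corresponding operator of the smaller game. For $M_h$ this holds because $x\in\calN_h(y)$ implies $x'\in\calN_h(y)$, and for the others it is clear.

The operator $M_h$ occurs in any $\lceil1/\alpha_h\rceil$ consecutive steps of \eqref{rec}. So, after a number of steps that does not depend on $\theta$ or $A_0$, the set $A_n$ is regular and $A_n\cap\calS'$ is $\calS'$ or $\emptyset$. In the first case $A_n=\calS$ by regularity. In the second case the set stays inside $\{s_h=x\}$ until the next application of $M_h$, which makes it empty.

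If $h=i$, apply the same argument to the complements of the $A_n$. Passing to complements exchanges ``some'' and ``every'' in the operators. Of the operators other than that of $h$, we used only that they are increasing, act slice by slice, and fix empty and full slices.
\end{proof}

\begin{theorem}\label{th:forget}
There is an integer $H=H(r,N)$ with the following property. If the graphs are primitive, $|\calS|\leq N$, and coalition $i$ has no active resonance of height at most $H$, then the game is forgetful for $i$.
\end{theorem}
\begin{proof}
Put $Q=2^N$ and
$$
H_0=\max_{1\leq d<r}H_0\Big(d,\frac1{(d+1)(Q+1)}\Big),\qquad H=rN^2H_0 .
$$

\emph{Reductions.} By Lemma \ref{lem:corner}, we may replace each cop-win graph with a single node. If $G_i$ is a single node, then $P$ is the identity and the claim follows from \eqref{sat}. So assume that $G_i$ is not cop-win, and let
$$
J=\{j\neq i:G_j\text{ is not cop-win and }\alpha_j<N^2\}.
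$$
An opponent $j\notin J$ has either a single node or at least $N^2$ moves in every step of \eqref{rec}. By \eqref{sat}, the sets $A_n$ with $n\geq1$ do not depend on $s_j$, and $M_j$ is the identity on such sets. We may therefore discard these opponents after the first step. From now on vectors are indexed by $J$. If $J=\emptyset$, then $A_1$ depends only on $s_i$, and $A_{1+N^2}=P^{N^2}A_1\in\{\emptyset,\calS\}$. So let $J\neq\emptyset$.

\emph{Two loops.} Suppose that $k\cdot\alpha\in\Z$ for some nonzero $k\in\{0,\dots,H_0\}^J$. Then $k_i=k\cdot\alpha$ satisfies $1\leq k_i\leq H$, and we obtain an active resonance of height at most $H$. This is excluded. Hence Lemmas \ref{lem:arith} and \ref{lem:col} apply, and they give a number $L$ which does not depend on $\theta$ or $A_0$.

Colour $n$ with the set $A_n$. We obtain $1\leq n_1<n_2<n_3\leq L$ and a set $A$ such that, with $f_k=\{\theta+n_k\alpha\}$,
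$$
A_{n_1}=A_{n_2}=A_{n_3}=A,\qquad f_1<f_2,\qquad f_3<f_2 .
$$
Let $p=n_3-n_2$ and $q=n_2-n_1$. Let $Y$ be the composition of the $p$ steps of \eqref{rec} leading from $A_{n_2}$ to $A_{n_3}$. Let $Y'$ be the composition of the $q$ steps leading from $A_{n_1}$ to $A_{n_2}$. Then $YA=Y'A=A$.

The exponents of $M$ in the first $k$ steps of $Y$ add up to $\lfloor f_2+k\alpha\rfloor$, and their total is $p\alpha+f_2-f_3$. For $Y'$ the corresponding vectors are $\lfloor f_1+k\alpha\rfloor$ and $q\alpha+f_1-f_2$. Let $n$ be a multiple of $pq$. It follows that $Y^{n/p}=W_n[a]$ and $(Y')^{n/q}=W_n[a']$, where
$$
a_k=\Big\lfloor f_2+k\alpha+\Big\lfloor\frac kp\Big\rfloor(f_2-f_3)\Big\rfloor,\qquad
a'_k=\Big\lfloor f_1+k\alpha-\Big\lfloor\frac kq\Big\rfloor(f_2-f_1)\Big\rfloor .
$$

\emph{Comparison.} We have $a_k\geq a'_k$ for every $k$. Take $n$ so large that all the coordinates of
$$
a_n-a'_n=\frac np(f_2-f_3)+\frac nq(f_2-f_1)
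$$
are at least $N^2$. By Lemma \ref{lem:comp},
$$
A=W_n[a]A\subset M^{a_n-a'_n}W_n[a']A=M^{a_n-a'_n}A .
$$
By \eqref{sat}, this means that $A$ depends only on $s_i$. On such sets all the $M_j$ are the identity, so $A=YA=P^pA$. Then $A=P^{pN^2}A$, and \eqref{sat} shows that $A$ does not depend on $s_i$ either. Thus $A\in\{\emptyset,\calS\}$ and $A_L=A$.
\end{proof}

\begin{rem}
For $r=2$ one can take $H_0=2^{N+1}+2$. Indeed, if $\alpha$ is irrational, or rational with reduced denominator larger than this number, then some $\{\ell\alpha\}$ lies in $(0,1/H_0)$.
\end{rem}

\section{Minmax levels and repeated $G$-games}

We return to the games of Section \ref{sec:def}, and consider the following condition.
\begin{itemize}
\item[$(NR)$] No coalition has an active resonance of height at most $H(r,N)$.
\end{itemize}

\subsection{Minmax levels}

Fix a coalition $i$. For a set $R$ of coalitions and $f:\calS\to\R$, let
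$$
\Psi_Rf(s)=\min_{(\mu_j)_{j\in R\setminus\{i\}}}\ \max_{s'_i}\ \E f(s').
$$
Here the $s'_j$ with $j\in R\setminus\{i\}$ are independent, with laws $\mu_j$ on $\calN_j(s_j)$. If $i\in R$, then $s'_i$ ranges over $\calN_i(s_i)$. For $h\notin R$ we set $s'_h=s_h$.

For $t\leq t'$ define $V_{t,t'}f$ by backward induction. Start from $f$ at time $t'$, apply $\Psi_{R(u)}$ at each date $u\in(t,t']$, and add $l\,\Pi_i$ for each interval of length $l$ between dates. Then $V_{t,t'}f(s)$ is the lowest level to which the opponents can hold the expectation of
$$
\int_t^{t'}\Pi_i(s(u))\,du+f(s(t'))
$$
when $s(t)=s$. We have $V_{t,t''}=V_{t,t'}V_{t',t''}$ for $t\leq t'\leq t''$. These operators are increasing and commute with the addition of constants, so they are nonexpansive in the maximum norm. We write $\osc f=\max f-\min f$.

\begin{theorem}\label{th:minmax}
Assume $(NR)$. For each coalition $i$ there are constants $C$ and $v_i$ such that $\osc V_{t,t'}0\leq C$ for all $t\leq t'$, and
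$$
\lim_{T\to\infty}\frac1T\,V_{t,t+T}0\,(s)=v_i
$$
uniformly in $t\geq0$ and $s\in\calS$.
\end{theorem}
\begin{proof}
\emph{Contraction.} Let $B_R=P\prod_{j\in R\setminus\{i\}}M_j$ if $i\in R$, and $B_R=\prod_{j\in R}M_j$ otherwise. When some coalitions choose their moves uniformly at random, each of their joint moves has probability at least $p=1/N$. Therefore, for $0\leq f\leq1$, $A\subset\calS$ and $\varepsilon>0$,
\begin{equation}\label{onestep}
\begin{aligned}
f\geq\varepsilon\text{ on }A\quad&\Longrightarrow\quad\Psi_Rf\geq p\varepsilon\text{ on }B_RA,\\
f\leq1-\varepsilon\text{ off }A\quad&\Longrightarrow\quad\Psi_Rf\leq1-p\varepsilon\text{ off }B_RA .
\end{aligned}
\end{equation}
In the first line, $i$ has a move that leads to $A$ whatever the opponents do. In the second, every move of $i$ admits a reply that leads outside $A$, and the opponents play this reply with probability at least $p$.

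Take $L$ from Theorem \ref{th:forget} and let $\Delta=(L+1)/c_i$. Let $D$ bound the number of dates in any interval $(t,t+\Delta]$. Such an interval contains consecutive dates $\tau_L<\dots<\tau_0$ of $i$. Let $\Phi$ be the composition of the $\Psi_{R(u)}$ over the dates $u\in[\tau_L,\tau_0)$. The corresponding composition of the $B_{R(u)}$ is the map $A_0\mapsto A_L$ of \eqref{rec}.

Suppose that $\min f=0$ and $\max f=1$, and take $A_0=\{f\geq1/2\}$. If $A_L=\calS$, then \eqref{onestep} gives $\Phi f\geq p^D/2$ everywhere. If $A_L=\emptyset$, it gives $\Phi f\leq1-p^D/2$ everywhere. Since $\Phi$ is positively homogeneous and commutes with constants, we obtain
$$
\osc\Phi f\leq\kappa\osc f,\qquad\kappa=1-p^D/2,
$$
for every $f$. The remaining operators $\Psi_{R(u)}$ do not increase the oscillation, and the running payoff changes the result by at most $b\Delta$. Hence
$$
\osc V_{t,t+\Delta}f\leq\kappa\osc f+2b\Delta .
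$$
The first claim follows, with $C=2b\Delta/(1-\kappa)$.

\emph{Convergence.} Let $m(t,t')=\min V_{t,t'}0$. The first claim gives
\begin{equation}\label{add}
0\leq m(t,t'')-m(t,t')-m(t',t'')\leq C,\qquad t\leq t'\leq t''.
\end{equation}
Fix $T$. The number $m(u,u+T)$ is a bounded function of the phase vector $(c_hu+\varphi_h)_h\in\R^r/\Z^r$. As $u$ varies, this vector follows a linear flow, and the closure $\mathbb K$ of its orbit is a translate of a subtorus.

Locally on $\mathbb K$, the dates, measured from $u$, are affine functions of the phase vector. Consider the finitely many equations which say that two of the relevant dates coincide, or that one of them equals $0$ or $T$. Locally, each equation holds either identically or on a closed null set. Off these null sets the order of the dates, including ties, is locally constant, and our function is continuous. By the Kronecker--Weyl theorem, there is a number $\bar m_T$ such that
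$$
\lim_{T'\to\infty}\frac1{T'}\int_t^{t+T'}m(u,u+T)\,du=\bar m_T
$$
uniformly in $t$.

Now cut $[t,t+T']$ at the points $t+u+kT$, $k\geq0$, apply \eqref{add}, and average over $u\in[0,T)$. This gives
$$
\limsup_{T'\to\infty}\ \sup_{t\geq0}\Big|\frac{m(t,t+T')}{T'}-\frac{\bar m_T}T\Big|\leq\frac CT .
$$
Hence $\bar m_T/T$ has a limit $v_i$ as $T\to\infty$, and the second claim follows.
\end{proof}

We call $v_i$ the \emph{minmax level} of $i$. It is convenient to describe the punishment of $i$ by one rule, valid at all times. By Theorem \ref{th:minmax} and \eqref{add},
$$
|V_{t,T}0-m(0,T)+m(0,t)|\leq C,\qquad t\leq T .
$$
So there is a sequence $T_n\to\infty$ along which $V_{t,T_n}0-m(0,T_n)$ converges for every integer $t$, and hence for every $t\geq0$. The limits $U_t:\calS\to\R$ satisfy
\begin{equation}\label{pot}
U_t=V_{t,t'}U_{t'},\qquad\osc U_t\leq C,\qquad U_t=-v_it+o(t).
\end{equation}
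Along any play, the process
\begin{equation}\label{Z}
Z_t=\int_0^t\Pi_i(s(u))\,du+U_t(s(t))
\end{equation}
is constant between dates. At a date $t$ it jumps by $U_t(s(t))-\Psi_{R(t)}U_t(s(t-))$, which is at most $C$ in absolute value.

We say that the opponents \emph{punish} $i$ at the date $t$ if they use laws that attain the minimum in $\Psi_{R(t)}U_t(s(t-))$. The jump then has nonpositive conditional mean, whatever $i$ does.

Conversely, against any plans of the opponents, $i$ has a reply under which all jumps have nonnegative conditional mean. By \eqref{pot} and the strong law for bounded martingale differences, this reply gives
\begin{equation}\label{IR}
\E\,\Pi_i^{(T)}\geq v_i-o(1),\qquad\liminf_{T\to\infty}\Pi_i^{(T)}\geq v_i\quad\text{a.s.},
\end{equation}
where the term $o(1)$ does not depend on the plans of the opponents.

\subsection{The Folk Theorem}

Let $F$ be the convex hull of $\Pi(\calS)$, and let
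$$
F^*=\{w\in F:w_h\geq v_h\text{ for every }h\}.
$$
The next proof uses punishments of finite but growing length, as in \cite{AS,Rub}.

\begin{theorem}\label{th:folk}
Assume $(NR)$. Then $F^*$ is nonempty. For every initial profile, the set of equilibrium payoffs and the set of subgame-perfect equilibrium payoffs are both equal to $F^*$.
\end{theorem}
\begin{proof}
The finite game on $[0,T]$ has a Nash equilibrium. Its expected average payoff lies in $F$, and by \eqref{IR} its limit points as $T\to\infty$ lie in $F^*$. So $F^*\neq\emptyset$. Again by \eqref{IR}, every equilibrium payoff lies in $F^*$.

Now let $w=\sum_s\lambda_s\Pi(s)\in F^*$, where $\lambda$ is a probability on $\calS$. Divide time into rounds of lengths $1,2,3,\dots$. Divide round $n$ into intervals of lengths $n\lambda_s$, and declare $s$ to be the \emph{target} during the corresponding interval. The target $z(t)$ changes $O(\sqrt T)$ times before $T$, and
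\begin{equation}\label{target}
\int_0^T\Pi(z(t))\,dt=wT+O(\sqrt T).
\end{equation}

In a \emph{normal phase}, each coalition uses each of its dates to take one step along a prescribed shortest path towards its coordinate of the target. If it is already there, it stays. Play starts in a normal phase. If this rule is broken at a date $t$, the deviator with the smallest index is punished during $(t,2t+1]$, and its own plan is to stand still in that interval. Deviations during a punishment are ignored. Then a new normal phase begins.

In a normal phase, the profile differs from the target only for a bounded time after the beginning of the phase and after each change of target. So, after any history, $\Pi^{(T)}\to w$ if all coalitions conform.

Suppose that, after some history, only $i$ deviates. Apart from a punishment already in progress, all punishments are directed at $i$. Their starting times at least double, so $O(\log T)$ of them begin before $T$. By \eqref{target}, the total payoff of $i$ in the normal phases before $T$ is $w_i$ times their total length, up to an error $O(\sqrt T\log T)$.

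Consider a punishment interval $(t,t']$, truncated at $T$ if necessary. By \eqref{pot} and \eqref{Z}, the payoff of $i$ in it is $v_i(t'-t)+o(t')$ plus the jumps of $Z$. The right endpoints $t'$ add up to $O(T)$, so the errors add up to $o(T)$. Whether a date belongs to a punishment is known before that date. Hence, by the strong law for bounded martingale differences, the sum of all these jumps is almost surely at most $o(T)$.

Since $v_i\leq w_i$, we conclude that $\limsup_T\Pi_i^{(T)}\leq w_i$ almost surely.
\end{proof}

For discounted payoffs we apply the self-generation method of \cite{APS,FLM} to long blocks of dates. Related arguments for stochastic games are in \cite{FY,HSTV}. No public randomization is used.

\begin{theorem}\label{th:disc}
Assume $(NR)$. The following statements hold for every initial profile.
\begin{itemize}
\item[a.] Any neighbourhood of $F^*$ contains all the Nash equilibrium payoffs of the discounted game, for $\rho$ small enough.
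\item[b.] Any compact subset of the interior of $F^*$ in $\R^r$ consists of subgame-perfect equilibrium payoffs of the discounted game, for $\rho$ small enough.
\end{itemize}
\end{theorem}
\begin{proof}
We prove a. The discounted payoff equals $\int_0^\infty\rho^2Te^{-\rho T}\,\E\,\Pi^{(T)}\,dT$ and lies in $F$. By \eqref{IR}, at a Nash equilibrium its $i$-th coordinate is at least $v_i-o(1)$ as $\rho\to0$. The claim follows because $F$ is compact.

We prove b. It is enough to consider a closed ball $B$, with centre $w^0$ and radius $a>0$, whose closed $4\varepsilon$-neighbourhood lies in $F^*$. For $w\in B$, every unit vector $\lambda$ and every $h$, we then have
\begin{equation}\label{margin}
\max_{y\in F}\lambda\cdot y\geq\lambda\cdot w+4\varepsilon,\qquad w_h\geq v_h+4\varepsilon .
\end{equation}

Cut time into blocks $(t,t+T]$, and put $\beta=e^{-\rho T}$. Let $g$ be the normalized discounted payoff vector of a block, so that $|g|\leq b$. We fix $T$ large, and then take $\rho$ so small that $g$ is always within $\varepsilon$ of the undiscounted average over the block.

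\emph{Claim.} There is a constant $K$ with the following property. For every block, every starting profile, every $w\in B$ and every unit vector $\lambda$, there are a function $\xi$ of the play in the block, with values in $\R^r$ and $|\xi|\leq K$, and a subgame-perfect equilibrium of the block game with payoff $g+\xi$, whose expected payoff $y$ satisfies
\begin{equation}\label{inward}
\lambda\cdot(w-y+\xi)\leq-\varepsilon\qquad\text{for every play of the block.}
\end{equation}

Let $e_1,\dots,e_r$ be the standard basis of $\R^r$, and let $\eta=\varepsilon/(3b)$.

Suppose first that $|\lambda+e_i|\leq\eta$ for some $i$. Put $\xi_i=0$, and $\xi_j=-g_j$ for $j\neq i$. The opponents of $i$ are then indifferent among all plays. Let them use the minimizing laws in the definition of $V_{t,t+T}0$, and let $i$ use a best reply after every history. We have $y_j=0$ for $j\neq i$, and Theorem \ref{th:minmax} gives $y_i\leq v_i+2\varepsilon$ for $T$ large. The vector $w-y+\xi$ has norm at most $3b$, and by \eqref{margin} its $i$-th coordinate is at least $2\varepsilon$. This proves \eqref{inward}.

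Otherwise $1+\lambda_i>\eta^2/2$ for every $i$. The vectors
$$
\xi^i=-\frac{4b}{\eta^2}(e_i+\lambda)
$$
then satisfy $\xi^i_i\leq-2b$ and $\lambda\cdot\xi^i\leq0$. Let the coalitions walk along prescribed shortest paths to a profile that maximizes $\lambda\cdot\Pi$, and stay there. Put $\xi=0$ if nobody deviates. Put $\xi=\xi^i$ if $i$ is the first deviator, taking the smallest index in case of a tie. After a deviation, let the coalitions play any subgame-perfect equilibrium of the rest of the block. A first deviator receives at most $-b$, so this profile is subgame-perfect. For $T$ large, \eqref{margin} gives $\lambda\cdot y\geq\lambda\cdot w+2\varepsilon$, and \eqref{inward} follows. The claim is proved.

Suppose that the payoff $w\in B$ is promised at the start of a block. Apply the claim with $\lambda=(w-w^0)/|w-w^0|$, or with any $\lambda$ if $w=w^0$. Play the resulting equilibrium, and promise for the next block
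$$
w'=w+\delta(w-y+\xi),\qquad\delta=\frac{1-\beta}\beta .
$$
By \eqref{inward},
$$
|w'-w^0|^2\leq|w-w^0|^2-2\delta\varepsilon|w-w^0|+\delta^2(2b+2K)^2 .
$$
The right-hand side is convex in $|w-w^0|\in[0,a]$, and for small $\delta$ it is at most $a^2$ at both endpoints. So $w'\in B$ for small $\rho$, and the construction can be iterated after every history. Moreover,
$$
(1-\beta)g+\beta w'=w+(1-\beta)(g+\xi-y).
$$
The right-hand side has expectation $w$. Since the promises are bounded, they are the true continuation payoffs. The same identity shows that no deviation at a single date is profitable. By the one-shot deviation principle, the profile is subgame-perfect.
\end{proof}

\begin{corollary}\label{cor}
Fix connected graphs $G_1,\dots,G_r$. The conclusions of Theorems \ref{th:minmax}, \ref{th:folk} and \ref{th:disc} hold, for all payoffs and all phases, in each of the following cases.
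\begin{itemize}
\item[a.] The vector $(c_1,\dots,c_r)$ lies outside a finite union of rational hyperplanes, which depends only on $r$ and $N$. For $r=2$ this excludes finitely many ratios $c_1/c_2$.
\item[b.] The periods $1/c_h$ are pairwise coprime integers larger than $H(r,N)$.
\item[c.] At most one of the graphs is not cop-win. Here the clocks are arbitrary, and the common clock of \cite{CD} is allowed.
\end{itemize}
\end{corollary}
\begin{proof}
We check $(NR)$. For a., there are finitely many relations \eqref{res} of height at most $H$. For b., clearing denominators in \eqref{res} shows that $1/c_i$ divides $k_i$, so the height exceeds $H$. For c., the support of a resonance contains at least two coalitions.
\end{proof}

\subsection{Resonant clocks}

We now show that every resonance is harmful on some graphs.

\begin{prop}\label{prop:res}
Suppose that \eqref{res} holds, with arbitrary phases. Then there are cycles $G_1,\dots,G_r$, payoffs with values in $\{0,1\}$, and profiles $s^1,s^0$ with the following properties. From $s^1$, coalition $i$ can ensure $\Pi_i=1$ at all times, and every equilibrium gives it $1$. From $s^0$, the opponents can ensure $\Pi_i=0$ at all times, and some equilibrium gives it $0$.
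\end{prop}
\begin{proof}
Let $k=\sum_hk_h$ and $n=14kk_i$. Let each $G_h$ be the cycle on $\Z/n\Z$, and define
$$
\chi(s)=k_is_i-\sum_{j\neq i}k_js_j\in\Z/n\Z .
$$
Let $X(t)\in\Z$ be the total variation of $\chi$ up to time $t$, counted with sign, where a step of coalition $h$ contributes $\pm k_h$. If $n_h(t)$ is the number of dates of $h$ in $(0,t]$, then $|n_h(t)-c_ht|\leq1$. So \eqref{res} gives
\begin{equation}\label{disc}
\Big|k_in_i(t)-\sum_{j\neq i}k_jn_j(t)\Big|\leq k .
\end{equation}

Consider one of the two sides, that is, either $i$ or all its opponents. Let each of its members, at each of its dates $t$, step in the direction that decreases $X$ if $X(t-)>0$, and in the direction that increases $X$ otherwise. Members with $k_h=0$ stand still. We claim that $|X|\leq3k$ at all times, whatever the other side does.

If $X(t)>0$, let $t_0\leq t$ be the last date with $X(t_0-)\leq0$. Then $X(t_0)\leq k$. During $(t_0,t]$ the chosen side uses all its moves to decrease $X$, so \eqref{disc} gives $X(t)-X(t_0)\leq2k$. If $X(t)\leq0$, the symmetric argument gives $X(t)\geq-3k$; here $t_0$ is the last date with $X(t_0-)>0$, or $0$ if there is none. Thus either side can keep $\chi$ within distance $3k$ of its initial value.

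Let $\Pi_i(s)=1$ if $\chi(s)$ is within distance $3k$ of $0$, and $\Pi_i(s)=0$ otherwise. Let $\Pi_j=0$ for $j\neq i$. Take $s^1=(0,\dots,0)$, and let $s^0$ have coordinates $s^0_i=7k$ and $s^0_j=0$ for $j\neq i$. Then $\chi(s^0)=n/2$ is at distance more than $6k$ from $0$, and the two guarantees follow. From $s^0$, the above rule for the opponents and any plan of $i$ form an equilibrium, because the opponents are indifferent.
\end{proof}

We can now state the characterization announced in the Introduction.

\begin{theorem}\label{th:iff}
For given clocks, the following statements are equivalent.
\begin{itemize}
\item[$(i)$] No frequency is a nonnegative rational combination of the others.
\item[$(ii)$] For all finite connected graphs and all payoffs, the minmax of $\E\,\Pi^{(T)}_h$ converges, for every $h$, to a limit that does not depend on the initial profile.
\item[$(iii)$] For all finite connected graphs and all payoffs, the set of equilibrium payoffs does not depend on the initial profile.
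\item[$(iv)$] For all finite connected graphs and all payoffs, there is $v\in\R^r$ such that, from every initial profile, the equilibrium payoffs and the subgame-perfect equilibrium payoffs are exactly the vectors $w\in F$ with $w\geq v$.
\end{itemize}
\end{theorem}
\begin{proof}
Statement $(i)$ says that the clocks are non-resonant, so it implies $(NR)$ for all graphs. Theorems \ref{th:minmax} and \ref{th:folk} then give $(ii)$ and $(iv)$, and $(iv)$ implies $(iii)$. If $(i)$ fails, then $(ii)$ and $(iii)$ fail by Proposition \ref{prop:res}.
\end{proof}

The next example shows that no other graph can be exempted in $(NR)$ as the cop-win graphs are.

\begin{example}
Let $r=2$, and let $G_1=G_2$ be a connected graph that is not cop-win. Take $c_1=c_2=1$, $\varphi_1=1/2$ and $\varphi_2=0$, so that the coalitions alternate. Let $\Pi_1(s)=1$ if $s_1=s_2$, and $\Pi_1(s)=0$ otherwise. From a profile with $s_1=s_2$, coalition $1$ secures at least $1/2$ by following its opponent. By \cite{NW}, there is another profile from which coalition $2$ escapes forever, and so holds coalition $1$ to $0$.
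\end{example}

\subsection{Random transitions}\label{sub:stoch}

Suppose now that the coalitions control their positions only partially. At each of its dates, coalition $h$ in position $x$ selects a law in a nonempty compact set $Q_h(x)$ of probabilities on $\calS_h$. The new positions are drawn independently from the selected laws, and then both the laws and the positions are observed. The payoff is still a function of the profile. This is a product stochastic game, as in \cite{FSV1,Garrec}, in which each component has its own clock.

Let $G_h$ be the directed graph with an arc from $x$ to $x'$ when some law in $Q_h(x)$ gives positive mass to $x'$. We assume that each $G_h$ is primitive. This means that each component, taken alone, is communicating and aperiodic.

\begin{theorem}\label{th:stoch}
In this model, assume that there is no resonance of height at most $H(r,N)$.
\begin{itemize}
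\item[a.] The conclusion of Theorem \ref{th:minmax} holds. If $r=2$ and $\Pi_2=-\Pi_1$, the game has a uniform value that does not depend on the initial profile: each coalition $h$ has a plan that guarantees $\E\,\Pi^{(T)}_h\geq v_h-o(1)$, and $v_1+v_2=0$.
\item[b.] Suppose that the sets $Q_h(x)$ are finite. Then
$$
\sigma(\lambda)=\lim_{T\to\infty}\ \max_{\text{plans}}\ \lambda\cdot\E\,\Pi^{(T)}
$$
exists for every $\lambda\in\R^r$ and does not depend on the initial profile. Theorem \ref{th:disc} holds when $F$ is the compact convex set with support function $\sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
We prove a. In the definition of $\Psi_R$, each $h\in R$ now chooses a law in the convex hull of $Q_h(s_h)$. This hull contains a law that charges every successor of $s_h$. Using these laws in place of the uniform ones, we obtain \eqref{onestep} with some $p>0$. Theorem \ref{th:forget} was proved for primitive directed graphs, so the proofs of Theorem \ref{th:minmax}, \eqref{pot} and \eqref{IR} apply unchanged.

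In the zero-sum case, the minimax theorem allows us to exchange $\min$ and $\max$ in $\Psi_R$. Thus coalition $1$ has a plan that makes \eqref{Z} a submartingale against all plans of coalition $2$, and coalition $2$ has one that makes it a supermartingale. The claim follows from \eqref{pot}.

We prove b. Consider the backward induction in which all coalitions jointly maximize $\lambda\cdot\Pi$. Over an interval in which every coalition has at least $N^2$ dates, they can reach any profile with positive probability. For intervals of a fixed length, this probability is bounded away from zero. This gives the contraction step in the proof of Theorem \ref{th:minmax}, and the convergence step is the same. So the limit $\sigma(\lambda)$ exists, uniformly in the starting time and profile. The finite-horizon maxima are sublinear and $b$-Lipschitz in $\lambda$. Hence the convergence is also uniform on the unit sphere, and $\sigma$ is the support function of a compact convex set $F$.

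Every limit point of discounted payoffs as $\rho\to0$ lies in $F$. Together with \eqref{IR}, this gives part a.\ of Theorem \ref{th:disc}. In the proof of part b., only the second case of the claim changes. Instead of walking to a fixed profile, the coalitions follow pure plans that maximize the expected average of $\lambda\cdot\Pi$ over the block. Deviations are detected because the selected laws are observed. For $T$ large we still have $\lambda\cdot y\geq\sigma(\lambda)-2\varepsilon\geq\lambda\cdot w+2\varepsilon$.
\end{proof}

\section{Conclusions}

Under maximal information and with periodic clocks, connectedness of the graphs is enough for the Folk Theorem exactly when the clocks are non-resonant. The common clock is resonant. However, for given graphs, it lies in a finite union of hyperplanes outside which the Folk Theorem holds for every payoff.

Some questions remain open. Our bound $H(r,N)$ is exponential in $N$ for two coalitions, and it is not explicit for three or more. We do not know whether a polynomial bound holds. Nor have we determined, for given graphs, which of the finitely many remaining resonances are really harmful.

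The proof of Theorem \ref{th:forget} uses the regular spacing of the dates, and a characterization for arbitrary calendars is still missing. Finally, our equilibria must remember the current punishment or the current promise. It would be interesting to know which payoffs can be sustained, under maximal information, by the plans with memory one considered in \cite{CD}.

\end{document}
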